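# On the Dependence of Coding Rates on the Characteristic When Only the Relays Are Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear coding capacity of a network is known to depend on the characteristic of the finite field. We ask whether this remains true when only the intermediate nodes must be linear, with freely chosen matrices, while the sources and terminals use arbitrary codes with vanishing error. We show that it does. For every non-trivial finite/co-finite set of primes and every positive rational $\rho$, the corresponding network of Das and Rai has capacity $\rho$ in this model if and only if the characteristic belongs to the set. We find the capacity in every characteristic when the set is co-finite and omits at least two primes. The model is stronger than linear coding: with XOR relays, the non-Fano network supports rate $0.836>5/6$.

More generally, for any network and any finite set of primes, we construct a network whose capacities in this model approximate the linear capacities of the given network at those primes. Finally, we consider single-layer networks with $m$ sources. A fixed finite set of characteristics can be worse than all others by a factor $m^{1-o(1)}$. The largest factor by which it can be better than all others is only $(\log m)^{1-o(1)}$, compared with $m^{1-o(1)}$ for linear codes.

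## I. Introduction

Network coding attains the min-cut bound of a multicast network [1], and linear codes suffice for this [2]. For other networks linear codes can be insufficient [3]. The linear capacity depends on the field only through its characteristic [7]. The proofs that one characteristic is worse than another represent every message by a vector subspace. So they require the sources, as well as the relays, to be linear. Can the users of a network repair a wrong choice of field by coding from end to end? Two lines of work bear on this question.

- *Dependence on the characteristic.* The Fano network has linear capacity $4/5$ in odd characteristic, and the non-Fano network has linear capacity $5/6$ in characteristic two [3], [4]. For a product $q$ of primes and a positive rational $\rho$, Das and Rai [5] constructed networks $\mathcal N_1$ and $\mathcal N_2$ that have rate $\rho$ linear solutions exactly when the characteristic does, respectively does not, divide $q$. In the other characteristics they bounded the linear capacities by $\rho\frac{6q-6}{6q-5}$ and $\rho\frac{3q}{3q+1}$. Connelly and Zeger [6] computed the linear capacity of the network underlying $\mathcal N_2$. Recent rank inequalities for it appear in [8]. Unbounded gaps between characteristics were obtained in [9]–[11]. All these bounds concern linear codes.

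- *Outer codes on linear networks.* Linear relays with an arbitrary outer code are studied for adversarial networks in [12]. The closest model to ours is that of Kschischang, Manganiello, Ravagnani and Savary [13]. They study outer codes for multiple unicast and observe that the characteristic plays a role. There the linear network code is fixed. Here it is part of the design, so an upper bound must hold for every choice of relay matrices.

### A. Contributions of this paper

Let $C_p$ denote the linear capacity in characteristic $p$. Let $R_p$ denote the capacity, with vanishing error, when only the relays are linear.

- *First contribution.* The dependence survives in $\mathcal N_1$ and $\mathcal N_2$ (Theorems 5 and 7). For $q\ge3$ our bounds on $R_p$ are smaller than the bounds of [5] on $C_p$. For composite $q$ we determine $R_p(\mathcal N_2)$ exactly. For the non-Fano network we prove $5/6<0.836<R_2\le 11/13$ (Theorem 8).

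- *Second contribution.* For every network $\mathcal N$ we construct networks $\mathcal N^{[s]}$ such that $R_p(\mathcal N^{[s]})\to C_p(\mathcal N)$ for each fixed $p$ (Theorem 9). Thus every linear gap between two characteristics can be reproduced, to any accuracy, against arbitrary end-to-end codes. The proof uses the polynomial Freiman–Ruzsa theorem [14].

- *Third contribution.* In a single-layer network with $m$ sources, relays over any prime field of size greater than $m$ come within a factor $4\log_2(m+1)$ of relays over any other field. We show that this is optimal up to $o(1)$ in the exponent of $\log m$, and that a fixed characteristic can lose a factor $m^{1-o(1)}$ (Theorem 10).

### B. Organization of the paper

Section II gives definitions and tools. Sections III, IV and V contain the three contributions, and Section VI concludes. The longer calculations are in the appendices.

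## II. Preliminaries

A network is a finite directed acyclic multigraph with unit capacity edges. Sources have no incoming edges, and each generates one message. Terminals have no outgoing edges, and each demands some of the messages. Every message is demanded by some terminal. All other nodes are *relays*.

In a $(k,n)$ *relay-linear code* over $\mathbb F_p$, the messages are independent and uniform on a set of size $p^k\ge2$, where $k$ need not be an integer. Every edge carries a vector in $\mathbb F_p^n$. An edge leaving a source carries an arbitrary function of its message. An edge leaving a relay carries a linear function of the relay's inputs. The terminals decode by arbitrary functions. The rate is $k/n$.

The *relay-linear capacity* $R_p(\mathcal N)$ is the supremum of the numbers $\rho$ for which there are codes of rate at least $\rho$ with arbitrarily small error probability. The *linear capacity* $C_p(\mathcal N)$ is the supremum of the rates of error-free codes in which all nodes are linear. Hence $C_p\le R_p$.

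A code over $\mathbb F_{p^e}$ is a code over $\mathbb F_p$ of the same rate. Conversely, $e$ copies of a code over $\mathbb F_p$ form a code over $\mathbb F_{p^e}$. So prime fields suffice.

Entropies are in base $p$. We write $\epsilon$ for an upper bound on the entropy of each demanded message given the input of its terminal. By Fano's inequality, we may take $\epsilon/k\to0$ as the error probability tends to zero. Note that in a relay-linear code, every edge carries a sum of functions of the individual messages.

We use three standard inequalities (see [15]). For independent $X,Y,W$,
$$H(X+Y)\ge H(X),\tag{1}$$
$$H(X+Y+W)-H(Y+W)\le H(X+W)-H(W).\tag{2}$$
The second is data processing, since $I(X;X+W)=H(X+W)-H(W)$. If $W$ is independent of the pair $(X,Y)$, then
$$H(X+Y)\le H(X-W)+H(W+Y)-H(W),\tag{3}$$
because $H(X-W,W+Y)=H(X+Y,W+Y)\ge H(X+Y)+H(W)$.

For independent $X,X'$ put
$$\sigma(X,X')=2H(X+X')-H(X)-H(X').$$
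This is twice the entropic Ruzsa distance between $X$ and $-X'$. By (1), it bounds both $H(X+X')-H(X)$ and $|H(X)-H(X')|$.

Let $L=2^s$ with $s\ge1$. A *random dyadic pair* $(\Lambda,\Lambda')$ is chosen as follows. Pick $j$ uniformly from $\{0,\dots,s-1\}$. Pick $\Lambda$ uniformly among the dyadic intervals of length $2^j$ in $\{1,\dots,L\}$. Let $\Lambda'$ be the other half of its parent interval.

**Lemma 1.** *Let $X_1,\dots,X_L$ be independent random vectors in $\mathbb F_p^n$, and let $X_\Lambda=\sum_{\lambda\in\Lambda}X_\lambda$. Then $\mathbb E\,\sigma(X_\Lambda,X_{\Lambda'})\le 2n/s$.*

*Proof.* Let $\eta_j$ be the mean of $H(X_\Lambda)$ over the dyadic intervals of length $2^j$. Given $j$, the expectation is $2(\eta_{j+1}-\eta_j)$. These terms telescope, and $\eta_s-\eta_0\le n$. ∎

The next lemma is a variant of the estimates for dilates in [14]. It is proved in Appendix C.

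**Lemma 2.** *For independent $X,X'$ and every integer $c$,*
$$H(X'+cX)-H(X')\le2|c|\,\sigma(X,X').$$

The following entropy form of the polynomial Freiman–Ruzsa theorem is used only in Section IV.

**Theorem 3** (Gowers, Green, Manners and Tao [14]). *There is an absolute constant $K$ with the following property. For independent $X,X'$ in $\mathbb F_p^n$, there is a subspace $V$ such that an independent uniform element $U$ of $V$ satisfies $\sigma(X,U)\le Kp^3\sigma(X,X')$.*

## III. Networks having relay-linear capacity $\rho$ iff the characteristic belongs to a given finite/co-finite set of primes

Fix an integer $q\ge2$ and a rational $\rho=\alpha/\beta>0$. For a given non-empty finite set of primes, take $q$ to be their product.

### A. A finite set of primes

We recall $\mathcal N_1$ from [5]. For $\rho=1$ its messages are $a$, $b=(b_1,\dots,b_{q-1})$ and $c$. Write $b_{-i}$ for $b$ with $b_i$ removed. The coding edges and their inputs are
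$$U\leftarrow(a,b),\quad Y\leftarrow(b,c),\quad W\leftarrow(U,Y),\quad X\leftarrow(U,c),$$
$$Z\leftarrow(W,X),\quad V_i\leftarrow(Y,b_{-i})\quad(1\le i<q).$$
The demands are
$$c\leftarrow(a,W),\quad b_i\leftarrow(Z,b_{-i}),\quad a\leftarrow(X,V_1,\dots,V_{q-1}),\quad c\leftarrow(V_i,b_i).$$
Each terminal is fed through one edge computed from the indicated tuple.

For general $\rho$, each source and each terminal is split into $\beta$ nodes, and $\alpha$ copies of the resulting network are joined at their sources and terminals. Group the $\beta$ messages that replace each message, and group the $\alpha$ copies of each edge. The relations above then hold with
$$(k,n,\epsilon)\quad\text{replaced by}\quad(\beta k,\alpha n,\beta\epsilon).\tag{4}$$
Also $R_p\le\rho$, since each group of $\beta$ terminals is fed through $\alpha$ edges.

**Lemma 4.** *If $p\nmid q$, every relay-linear code with the above relations satisfies*
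$$k\le(5q-4)(n-k)+(5q-3)\epsilon .$$

The proof is in Appendix A.

**Theorem 5.** *If $p\mid q$, then $R_p(\mathcal N_1)=\rho$. If $p\nmid q$, then*
$$R_p(\mathcal N_1)\le\rho\,\frac{5q-4}{5q-3}.$$

*Proof.* For $p\mid q$, a rate $\rho$ linear solution is given in [5]. For $p\nmid q$, apply Lemma 4 with (4), and let $\epsilon/k\to0$. ∎

### B. A co-finite set of primes

For $\rho=1$, the network $\mathcal N_2$ has messages $x_0,\dots,x_q$ and coding edges
$$Z\leftarrow(x_0,\dots,x_q),\qquad Y_i\leftarrow(x_j)_{j\ne i}\quad(0\le i\le q).$$
The demands are $x_i\leftarrow(Z,Y_i)$ for every $i$, and $x_0\leftarrow(Y_0,\dots,Y_q)$. The terminals are fed, and general $\rho$ is obtained, as for $\mathcal N_1$.

Let $\mathcal M_q$ be the version with $\rho=1$ in which the terminals receive these tuples directly. The network $\mathcal M_2$ is the non-Fano network. By [6, Lemma 3.8],
$$C_p(\mathcal M_q)=1\ \text{ if }p\nmid q,\qquad C_p(\mathcal M_q)=\frac{2q+1}{2q+2}\ \text{ if }p\mid q.\tag{5}$$

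**Lemma 6.** *Every relay-linear code with these relations satisfies $k-\epsilon\le n$. If $p\mid q$, then*
$$(2q+2)(k-\epsilon)\le(2q+1)n+\begin{cases}0,&q>p,\\ (n-k+\epsilon)/q,&q=p.\end{cases}$$

The proof is in Appendix B. It uses the linearity of only one relay, the one that computes $Z$.

**Theorem 7.** *Let $\mathcal N$ be $\mathcal N_2$, or let it be $\mathcal M_q$ with $\rho=1$.*

1. *If $p\nmid q$, then $R_p(\mathcal N)=\rho$.*
2. *If $p\mid q$ and $q\ne p$, then $R_p(\mathcal N)=C_p(\mathcal N)=\rho\,\dfrac{2q+1}{2q+2}$.*
3. *If $q=p$, then $\rho\,\dfrac{2q+1}{2q+2}\le R_p(\mathcal N)\le\rho\,\dfrac{2q^2+q+1}{2q^2+2q+1}$.*

*Proof.* The upper bounds follow from Lemma 6 and (4).

For the lower bounds, repeat a $(k,n)$ linear solution of $\mathcal M_q$ a total of $\beta$ times. This serves $\beta$ messages of length $k$ per group with block length $\beta n$. The linear decoding can be done before the last edges of $\mathcal N_2$, because $k\le n$. Using all $\alpha$ copies gives an $(\alpha k,\beta n)$ solution of $\mathcal N_2$. Now apply (5). ∎

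### C. A network on which end-to-end coding helps

The hypothesis $q\ne p$ in part 2 cannot be dropped.

**Theorem 8.** *The non-Fano network satisfies $0.836<R_2(\mathcal M_2)\le11/13$. The lower bound is attained with relays that only XOR their inputs.*

The upper bound is part 3 of Theorem 7. The code is given in Appendix B. Its sources use codewords in which some of the bits are biased.

## IV. Every linear capacity is a limit of relay-linear capacities

Let $\mathcal N$ be any network. Let source $i$ have out-degree $d_i$, and put $D=\sum_id_i$. For $L=2^s$, construct $\mathcal N^{[s]}$ as follows.

1. The sources and terminals of $\mathcal N$ become relays.
2. Each old source $i$ is fed by $L$ new sources, with messages $x_{i,1},\dots,x_{i,L}$, through $D$ parallel edges each.
3. For each old terminal $t$, each source $i$ that it demanded, and each $\lambda$, a new terminal demands $x_{i,\lambda}$. It has as many edges from $t$ as $t$ has incoming edges. It also has $D$ edges from the source of each $x_{i,\mu}$ with $\mu\ne\lambda$.

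The old sources now emit long sums of independent vectors. We show that suitable partial sums must be close to uniform on subspaces, however the new sources encode.

**Theorem 9.** *For every network $\mathcal N$, prime $p$ and integer $s\ge1$,*
$$C_p(\mathcal N)\le R_p(\mathcal N^{[s]})\le C_p(\mathcal N)+\frac{4Kp^3D}{s}.$$

*Proof.* A $(k,n)$ linear solution of $\mathcal N$ has $k\le Dn$. Run it on the messages $\sum_\lambda x_{i,\lambda}$. Each new terminal decodes such a sum and subtracts the summands it knows. This proves the first inequality.

Now take a relay-linear code for $\mathcal N^{[s]}$. The edges leaving old source $j$ together carry $\sum_\lambda X_{j,\lambda}\in\mathbb F_p^{d_jn}$, where $X_{j,\lambda}$ is a function of $x_{j,\lambda}$. Old terminal $t$ receives $\sum_jM_{tj}\sum_\lambda X_{j,\lambda}$ for certain transfer matrices $M_{tj}$.

By Lemma 1, we can fix a dyadic pair such that $\xi_j=X_{j,\Lambda}$ and $\xi_j'=X_{j,\Lambda'}$ satisfy $\sum_j\sigma(\xi_j,\xi_j')\le2Dn/s$. Theorem 3 gives subspaces $V_j$, with independent uniform elements $U_j$, such that
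$$\sum_j\sigma(\xi_j,U_j)\le2Kp^3Dn/s.\tag{6}$$

Suppose $t$ demanded $i$, and fix $\lambda\in\Lambda$. Put $O=\sum_jM_{tj}\xi_j$. Let $\Theta$ consist of all $x_{i,\mu}$ with $\mu\ne\lambda$ and all $x_{j,\mu}$ with $\mu\notin\Lambda$. The pair $(O,\Theta)$ determines the input of the new terminal for $(t,i,\lambda)$. Hence
$$k-\epsilon\le I(x_{i,\lambda};O\mid\Theta)\le H\Big(\sum_jM_{tj}\xi_j\Big)-H\Big(\sum_{j\ne i}M_{tj}\xi_j\Big).\tag{7}$$

For a matrix $M$ and independent $\xi,U,W$, inequality (1) and data processing give
$$H(M\xi+W)-H(MU+W)\le I\big(\xi;M(\xi+U)+W\big)\le I(\xi;\xi+U)\le\sigma(\xi,U).$$
The same holds with $\xi$ and $U$ exchanged. Replace the $\xi_j$ by the $U_j$ in (7), one at a time. By (6),
$$\dim\sum_jM_{tj}V_j-\dim\sum_{j\ne i}M_{tj}V_j\ \ge\ k_0:=k-\epsilon-4Kp^3Dn/s.$$
The left side is the codimension in $V_i$ of
$$W_{ti}=\Big\{v\in V_i:\ M_{ti}v\in\sum_{j\ne i}M_{tj}V_j\Big\}.$$

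Suppose $k_0>0$. Over a large enough extension field, each $V_i$ has a subspace of dimension $\lceil k_0\rceil$ that meets each of the finitely many $W_{ti}$ only in $0$. Let source $i$ of $\mathcal N$ encode linearly onto this subspace, and keep the relay matrices. This is a $(\lceil k_0\rceil,n)$ linear solution of $\mathcal N$.

Therefore $k_0\le nC_p(\mathcal N)$, which also holds trivially if $k_0\le0$. Let $\epsilon/k\to0$. ∎

## V. The largest gap between characteristics in single-layer networks

A network is *single-layer* if each relay is an encoder or a copy node. An *encoder* is fed only by sources and has one outgoing edge. A *copy node* has one incoming edge, from an encoder, and feeds only terminals. Sources may also feed terminals directly. Index coding networks and the networks $\mathcal M_q$ are single-layer.

For a set $P$ of primes, put
$$\Gamma_P(m)=\sup_{\mathcal N}\ \frac{\inf_{\ell\in P}R_\ell(\mathcal N)}{\sup_{p\notin P}R_p(\mathcal N)},$$
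where $\mathcal N$ ranges over single-layer networks of positive capacity with at most $m$ sources. Define $\Gamma_P^{\rm lin}(m)$ in the same way with $C$ in place of $R$.

**Theorem 10.** *Fix a non-empty proper subset $P$ of the primes, and let $m\to\infty$.*

1. *If $P$ is co-finite, then $\Gamma_P(m)=m^{1-o(1)}$.*
2. *If $P$ is finite, then*
$$(\log m)^{1-o(1)}\le\Gamma_P(m)\le4\log_2(m+1),$$
*whereas $\Gamma^{\rm lin}_P(m)=m^{1-o(1)}$.*

The statement about $\Gamma_P^{\rm lin}$ is included for comparison. It follows the method of Lubetzky and Stav [9]. The proof of the theorem occupies the rest of this section.

### A. Upper bounds

Let $c$ be the smallest cut between a source and a terminal that demands it. Then $R_\ell\le c$ for every $\ell$. Time-sharing between the $m$ multicast problems gives $C_p\ge c/m$ for every $p$ [2]. So both $\Gamma_P(m)$ and $\Gamma^{\rm lin}_P(m)$ are at most $m$.

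The logarithmic bound follows from the next lemma, since a finite $P$ omits some prime $p>m$. Computing a function by embedding its digits in another group is a known device in distributed source coding [17].

**Lemma 11.** *For a single-layer network with $m$ sources, and primes $\ell$ and $p>m$,*
$$R_\ell\le4\log_2(m+1)\,R_p.$$

*Proof.* Take a $(k,n)$ code over $\mathbb F_\ell$. We may assume that the copy nodes forward their input. Put $w=\lceil\log_2\ell\rceil$ and $t=\lfloor\log_{m+1}p\rfloor\ge1$. Repeating the code $t$ times, we may assume $t\mid n$. This multiplies the error probability by at most the constant $t$.

An encoder outputs $\sum_iy_i$, where $y_i\in\mathbb F_\ell^n$ is a function of message $i$. In the new code, source $i$ writes the coordinates of $y_i$ in binary, using $nw$ bits. It reads each block of $t$ bits as the digits of an integer in base $m+1$, and sends these integers as elements of $\mathbb F_p$. The encoder adds its inputs.

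There are no carries, and each sum is less than $(m+1)^t\le p$. So a terminal learns the integer sum in every bit position, and hence the old value $\sum_iy_i$. Direct edges are treated in the same way, with one summand. The new block length is $nw/t$, and the new rate is
$$\frac kn\cdot\frac{\log_2\ell}{w}\cdot\frac{t}{\log_2p}\ \ge\ \frac kn\cdot\frac12\cdot\frac1{2\log_2(m+1)}.\qquad∎$$

### B. Index networks and two polynomials

An *index network* is specified by a set of sources and, for each source $u$, a set $\mathcal I_u$ of other sources. One encoder is fed by all sources and broadcasts to all terminals. Terminal $u$ demands $x_u$. It also has a direct edge from every source outside $\mathcal I_u\cup\{u\}$.

If a matrix $A$ over $\mathbb F_\ell$ has non-zero diagonal entries and $A_{uv}=0$ for $v\in\mathcal I_u$, then
$$C_\ell\ge1/\operatorname{rank}A.\tag{8}$$
Indeed, it suffices to broadcast a basis of the linear forms $(Ax)_u$ [18].

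In a relay-linear code the broadcast is $\sum_vX_v$, where $X_v$ is a function of $x_v$. Revealing the messages outside $\mathcal I_u\cup\{u\}$ to terminal $u$, and using independence, gives
$$H\Big(x_u\ \Big|\ X_u+\sum_{v\in\mathcal I_u}X_v\Big)\le\epsilon.\tag{9}$$

We use low-degree polynomials as in Alon [19] and in [9]. Let $|u-v|$ be the Hamming distance on $\{0,1\}^d$. Let $f$ be a rational polynomial of degree $e$ with integer values on $\{0,\dots,d\}$, and write $[f]$ for the matrix $(f(|u-v|))_{u,v}$. Each column is a multilinear polynomial in $u$ of degree at most $e$. So $[f]$ has rank at most $(d+1)^e$ over $\mathbb Q$, and therefore over every field.

For a fixed prime $\ell$, let $t_\ell$ be the power of $\ell$ with $\sqrt d\le t_\ell<\ell\sqrt d$, and let $J=\lfloor d/t_\ell\rfloor$. Define
$$f_\ell(w)=\binom{w+t_\ell-1}{t_\ell-1},\qquad g_\ell(w)=\frac{\ell^J}{J!}\prod_{j=1}^J(w-jt_\ell).$$
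They have the following properties on $\{0,\dots,d\}$.

- By Lucas's theorem, $f_\ell(w)$ is $1$ modulo $\ell$ if $t_\ell\mid w$, and is $0$ modulo $\ell$ otherwise.
- The values of $g_\ell$ are integers. They are $\ell$-adically integral because $\ell^J/J!$ is. They are integral at every other prime because $g_\ell(w)=(\ell t_\ell)^J\binom{w/t_\ell-1}{J}$.
- The polynomial $g_\ell$ vanishes at the positive multiples of $t_\ell$. Also $g_\ell(0)=(-\ell t_\ell)^J$, and $|g_\ell(w)|\le(\ell d)^J=2^{o(d)}$.
- Both degrees are $O(\sqrt d)$. So $[f_\ell]$ and $[g_\ell]$ have rank $2^{o(d)}$, uniformly over all fields.

### C. The lower bound for a co-finite set

For each $p\notin P$, take the index network on $\{0,1\}^d$ with
$$\mathcal I_u=\{v\ne u:\ t_p\text{ divides }|u-v|\}.$$
For every $\ell\ne p$, applying (8) to $[g_p]$ gives $C_\ell\ge2^{-o(d)}$.

Over $\mathbb F_p$, the matrix $B=[f_p]$ has entries $0$ and $1$, and $(BX)_u$ is exactly the sum in (9). Hence
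$$2^d(k-\epsilon)\le H(BX)\le n\operatorname{rank}B.$$
So $R_p\le2^{-d+o(d)}$. The disjoint union of these networks over the finitely many $p\notin P$ has $O(2^d)$ sources. Taking the largest $d$ for which it has at most $m$ sources proves part 1.

### D. The lower bounds for a finite set

Take the index network on $\{0,1\}^d$ with
$$\mathcal I_u=\{v:\ \text{no }t_\ell\text{ with }\ell\in P\text{ divides }|u-v|\}.$$
For $\ell\in P$, applying (8) to $[f_\ell]$ gives $C_\ell\ge2^{-o(d)}$.

Let $g=\prod_{\ell\in P}g_\ell$ and $B=[g]$. Let $r$ be the rank of $B$ over $\mathbb Q$, and let $b=\max_{0\le w\le d}|g(w)|$. Both are $2^{o(d)}$. Row $u$ of $B$ is supported on $\mathcal I_u\cup\{u\}$. The diagonal entry $c=g(0)$ is non-zero modulo every $p\notin P$.

For independent $\xi_v\in\mathbb F_p^n$, put $E_u=\sum_{v\in\mathcal I_u}B_{uv}\xi_v$, so that $(B\xi)_u=c\xi_u+E_u$. By independence,
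$$\sum_uI(\xi_u;c\xi_u+E_u)\le\sum_uI(\xi_u;B\xi)\le H(B\xi)\le rn.\tag{10}$$

In a linear solution, $X_u$ is uniform on a $k$-dimensional subspace. This subspace meets the sum of the subspaces indexed by $\mathcal I_u$ only in $0$. With $\xi=X$ and $p\notin P$, every term on the left of (10) equals $k$. So $C_p\le r2^{-d}$, and $\Gamma^{\rm lin}_P(m)=m^{1-o(1)}$.

Lemma 11 shows that this bound fails for relay-linear codes when $p$ is large. Theorem 9 does not restore it for all $p\notin P$ at once, since its error term grows with $p$. We therefore need an estimate that is uniform in $p$.

Let $\mathcal G$ be the index network with sources $(u,\lambda)$, where $1\le\lambda\le L=2^s$, and with $\mathcal I_{(u,\lambda)}=\mathcal I_u\times\{1,\dots,L\}$.

**Lemma 12.** *For every $p\notin P$, we have $R_p(\mathcal G)\le r2^{-d}+10db/s$.*

The proof is in Appendix C.

Repeating the rows and columns of $[f_\ell]$ does not change its rank. So $C_\ell(\mathcal G)\ge2^{-o(d)}$ for $\ell\in P$. Take $s=2^d$. Lemma 12 then gives $\sup_{p\notin P}R_p(\mathcal G)\le2^{-d+o(d)}$.

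The network has $2^{d+2^d}$ sources. The largest $d$ for which this is at most $m$ satisfies $2^d\ge\frac14\log_2m$. This completes the proof of Theorem 10. ∎

## VI. Conclusion

The dependence of coding rates on the characteristic is already forced by linearity of the relays. End-to-end coding can reduce the loss: slightly in the non-Fano network, and from polynomial to logarithmic in single-layer networks over large prime fields. It cannot remove the loss in general.

We have not determined $R_p(\mathcal N_1)$ for $p\nmid q$, or $R_p(\mathcal N_2)$ for $q=p$. We also do not know whether a logarithmic bound like Lemma 11 holds for networks with several layers.

## Appendix A

### Proof of Lemma 4

Put $\delta=n-k$. Each of
$$H(c\mid a,W),\quad H(b_i\mid W,X,b_{-i}),\quad H(a\mid X,V_1,\dots,V_{q-1}),\quad H(c\mid V_i,b_i)$$
is at most $\epsilon$. Since the relays are linear, there is a matrix $M$ with
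$$X=MU+C,\qquad MU=A+\sum_iB_i,\qquad W=W_a+\sum_iN_i+W_c.$$
Here $A,W_a$ are functions of $a$; $B_i,N_i$ are functions of $b_i$; and $C,W_c$ are functions of $c$. Put
$$S=A+C,\qquad E_i=(V_i,\ B_i-C,\ N_i).$$

We first show that $(X,E_1,\dots,E_{q-1})$ nearly determines all the messages. It determines $a$ up to entropy $\epsilon$. Given $a$ as well, it determines
$$X-A-\sum_i(B_i-C)=qC.$$
As $p\nmid q$, it then determines $C$ and every $B_i$. Moreover,
$$H(b_i\mid B_i,N_i)=H(b_i\mid B_i,N_i,a,c,b_{-i})\le H(b_i\mid W,X,b_{-i})\le\epsilon,$$
and $H(c\mid V_1,b_1)\le\epsilon$. Therefore
$$(q+1)k\le n+\sum_{i=1}^{q-1}H(E_i)+(q+1)\epsilon.\tag{11}$$

Next we bound $H(E_i)$. The demands give
$$H(V_i\mid b_i,c)=H(V_i,c\mid b_i)-k\le\delta+\epsilon,\tag{12}$$
$$H(N_i)\le H(W\mid a,c)=H(W,c\mid a)-k\le\delta+\epsilon,\tag{13}$$
$$H(U\mid b,c)\ge k-\epsilon.\tag{14}$$
For (14), note that $(U,b,c)$ determines $X$ and all the $V_i$.

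The pair $(S,N_i)$ is a function of $(X,b)$. Hence
$$H(S,N_i,b_i\mid W,b_{-i})\le H(X,b_i\mid W,b_{-i})\le n+\epsilon.$$
Also
$$H(b_i\mid S,N_i,W,b_{-i})\ge H(b_i\mid N_i,a,c,b_{-i})=k-H(N_i).$$
Subtracting, and using (13), we get
$$H(S,N_i\mid W,b_{-i})\le2\delta+2\epsilon.\tag{15}$$

Now $E_i$ is a function of $(b,c)$. It is also a function of $(U,Y,S,N_i,b_{-i})$, because $B_i-C=MU-S-\sum_{j\ne i}B_j$. Since $(U,Y)$ determines $W$,
$$H(E_i\mid b_{-i})+H(U\mid b,c)\le H(E_i,U\mid b_{-i})\le2n+H(S,N_i\mid W,b_{-i}).$$
By (14) and (15), $H(E_i\mid b_{-i})\le k+4\delta+3\epsilon$. By (12),
$$I(E_i;b_{-i})\le I(V_i,b_i,c;b_{-i})\le H(V_i\mid b_i,c)\le\delta+\epsilon.$$
So $H(E_i)\le k+5\delta+4\epsilon$. Substituting in (11) gives $k\le(5q-4)\delta+(5q-3)\epsilon$. ∎

## Appendix B

### A. Proof of Lemma 6

Write $Z=\sum_iZ_i$, where $Z_i$ is a function of $x_i$. Put $T_i=Z-Z_i$, $T=(T_0,\dots,T_q)$ and $Y=(Y_0,\dots,Y_q)$.

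Let $h_j$ be the mean entropy of a sum of $j$ of the $Z_i$, over all index sets of size $j$. By (1) and (2), the sequence $h_j$ is non-decreasing and concave. Given the other messages, $Z_i$ determines $(Z,Y_i)$, so $H(Z_i)\ge k-\epsilon$. Thus
$$k-\epsilon\le h_1\le h_{q+1}=H(Z)\le n.$$

The pair $(Y_i,T_i)$ is independent of $x_i$. So
$$H(Y_i,T_i)+k=H(Y_i,Z,x_i)\le n+h_{q+1}+\epsilon.$$
From $(Y,T)$ one can decode $x_0$, compute $Z=T_0+Z_0$, and then decode the other messages. Hence
$$(q+1)(k-\epsilon)\le H(Y,T)\le H(T)+\sum_i\big(H(Y_i,T_i)-H(T_i)\big).$$
Combining these three displays gives
$$(2q+2)(k-\epsilon)\le(2q+1)n+\Delta,\qquad \Delta=H(T)+h_{q+1}-(q+1)h_q.\tag{16}$$

Suppose $p\mid q$. As a linear form in $Z_0,\dots,Z_q$, each $T_i$ lies in the hyperplane of forms whose coefficients sum to zero. The sums of $p$ distinct variables lie in this hyperplane. They span it, since their differences include every $Z_i-Z_j$.

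Choose $q$ of these sums that form a basis. Every permutation of the indices gives another basis, and each basis determines $T$. Averaging over the permutations yields $H(T)\le qh_p$. Therefore
$$\Delta\le(h_{q+1}-h_q)-q(h_q-h_p).$$
If $q>p$, then $h_q-h_p\ge h_q-h_{q-1}\ge h_{q+1}-h_q\ge0$, so $\Delta\le0$. If $q=p$, concavity gives
$$\Delta\le h_{q+1}-h_q\le\frac{h_{q+1}-h_1}q\le\frac{n-k+\epsilon}q.\qquad∎$$

### B. Proof of Theorem 8

For $q=p=2$, the term in (16) is $\Delta=I(Z_0;Z)-I(T_1;T_2)$. Since $I(Z_0;Z\mid T_1)=I(Z_0;Z\mid T_2)=0$, Ingleton's inequality forces $\Delta\le0$ for linear codes. Biased bits can make $\Delta$ positive. We turn this into a gain by linear hashing of sums, following Körner and Marton [16].

Let $Z_0,Z_1,Z_2$ be independent copies of a vector in $\mathbb F_2^{50}$ with independent coordinates. Of these coordinates, $27$ are fair and $23$ equal $1$ with probability $0.05$. Define $Z$, $T_i$ and $T$ as above. With $h$ the binary entropy function,
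$$\begin{aligned}
H(Z_i)&=27+23h(0.05)=33.5871\ldots,\\
H(T_i)&=27+23h(0.095)=37.4176\ldots,\\
H(Z)&=27+23h(0.1355)=40.1636\ldots,\\
H(T)&=54+23H(0.8575,0.0475,0.0475,0.0475)=72.7819\ldots.
\end{aligned}$$
It follows that
$$H(T_i\mid Z)=H(T_i)+H(Z_i)-H(Z)<30.8415,$$
$$H(Z_0\mid T)=3H(Z_0)-H(T)<27.98.$$

Let $N$ be a large multiple of $1000$. Each source independently draws $2^{33.585N}$ codewords, each consisting of $N$ independent copies of $Z_i$. Let $\mathbf Z_i$ be the codeword selected by $x_i$, and define $\mathbf Z$, $\mathbf T_i$ and $\mathbf T$ from these. Averaged over the codebooks, these sequences are i.i.d. with the joint law above.

Choose independent uniform binary matrices $G$, $G_i$ and $F_i$ for $i=0,1,2$. They have $50N$ columns and, respectively, $40.170N$, $30.842N$ and $9.328N$ rows. The central edge carries $G\mathbf Z$, and
$$Y_i=(G_i\mathbf T_i,\ F_i\mathbf Z_{i+1}),$$
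with indices modulo $3$. Each of these four edges carries $40.170N$ bits. Each is the XOR of words that its sources can compute and send.

The decoders search among typical sequences. A fixed wrong candidate passes $r$ random parity checks with probability $2^{-r}$. By the union bound, each step below fails with probability tending to zero.

The terminal with inputs $(G\mathbf Z,Y_i)$ first recovers $\mathbf Z$, because $40.170>H(Z)$. It then recovers $\mathbf T_i$, because $30.842>H(T_i\mid Z)$. The sum of these is $\mathbf Z_i$.

The last terminal first recovers $\mathbf T$. The three components of any candidate sum to zero, so a wrong candidate differs from $\mathbf T$ in two or three components.

- At most $3\cdot2^{50N}$ candidates differ in exactly two components. Each passes the checks with probability $2^{-61.684N}$.
- At most $2^{73N}$ typical candidates differ in all three. Each passes with probability $2^{-92.526N}$.

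Since $\mathbf Z_0+\mathbf Z_j=\mathbf T_0+\mathbf T_j$, this terminal now knows $F_i\mathbf Z_0$ for all three $i$. These are $27.984N$ checks, and $27.984>H(Z_0\mid T)$. So it recovers $\mathbf Z_0$.

Finally, a typical word has probability at most $2^{-33.586N}$. So, with probability tending to one, the selected codeword occurs only once in its codebook and identifies the message. Some choice of codebooks and matrices therefore has vanishing error. The rate is $33.585/40.170>0.836$. ∎

## Appendix C

### A. Proof of Lemma 2

Write $\sigma=\sigma(X,X')$, and let $X''$ be a further independent copy of $X'$. By (3) with $W=-X$,
$$H(X'-X'')\le2H(X+X')-H(X)=H(X')+\sigma.$$
Then (2) gives $H(X+X'-X'')\le H(X')+2\sigma$. Negating, and exchanging $X'$ with $X''$, gives the same bound for $H(-X+X'-X'')$.

Apply (3) to the pair $(X'\pm X,\ cX)$ with $W=X''$:
$$H(X'+(c\pm1)X)\le H(X'\pm X-X'')+H(X''+cX)-H(X'')\le H(X'+cX)+2\sigma.$$
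The lemma follows by induction on $|c|$. ∎

### B. Proof of Lemma 12

Let the broadcast be $\sum_{v,\lambda}X_{v,\lambda}$. For a dyadic pair $(\Lambda,\Lambda')$, put
$$\xi_v=X_{v,\Lambda},\quad \xi_v'=X_{v,\Lambda'},\quad N_u=\sum_{v\in\mathcal I_u}\xi_v,\quad N_u'=\sum_{v\in\mathcal I_u}\xi_v'.$$
All the $\xi_v$ and $\xi'_v$ are independent. Let $\sigma_u=\sigma(N_u,N_u')$ and $\tau_u=\sigma(\xi_u,\xi_u')$. For a random dyadic pair, each has expectation at most $2n/s$ by Lemma 1. We bound each term of (10) from below in three steps.

First, apply (9) to a source $(u,\lambda)$ with $\lambda\in\Lambda'$. By (2), removing the interfering summands outside $\Lambda'$ cannot reduce the information about $X_{u,\lambda}$. By (1), adding the other summands of $\xi_u'$ cannot reduce the entropy of the sum. Hence
$$H(\xi_u'+N_u')-H(N_u')\ge k-\epsilon.\tag{17}$$

Second, $H(c\xi_u)=H(\xi_u)$, because $p\nmid c$. By (3) and Lemma 2,
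$$\begin{aligned}H(\xi_u'+N_u')&\le H(\xi_u'-c\xi_u)+H(c\xi_u+N_u')-H(\xi_u)\\&\le H(c\xi_u+N_u')+(2b+1)\tau_u.\end{aligned}\tag{18}$$

Third, let $N_{u,w}$ be the part of the sum $N_u$ with $|u-v|=w$. These parts are independent, and $E_u=\sum_{w=1}^dg(w)N_{u,w}$. Using (2), then (1), then Lemma 2,
$$\begin{aligned}H(E_u+N_u')-H(N_u')&\le\sum_{w=1}^d\big[H(N_u'+g(w)N_{u,w})-H(N_u')\big]\\&\le\sum_{w=1}^d\big[H(N_u'+g(w)N_u)-H(N_u')\big]\le2db\,\sigma_u.\end{aligned}\tag{19}$$

Now add the independent noise $N_u'$ to $c\xi_u+E_u$. Data processing, (1) and (17)–(19) give
$$\begin{aligned}I(\xi_u;c\xi_u+E_u)&\ge H(c\xi_u+E_u+N_u')-H(E_u+N_u')\\&\ge H(c\xi_u+N_u')-H(E_u+N_u')\\&\ge k-\epsilon-(2b+1)\tau_u-2db\,\sigma_u.\end{aligned}$$
Sum over $u$, apply (10), and average over the dyadic pair. Since $2b+1+2db\le5db$,
$$2^d\,(k-\epsilon-10dbn/s)\le rn.$$
Letting $\epsilon/k\to0$ proves the lemma. ∎
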